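# A SCALAR PROOF OF MMD CONCENTRATION FOR RANDOM GRAPHLET FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghanem, Keriven and Tremblay represent a graph by averaging $m$ random features over $s$ sampled subgraphs. Their main theorem says that the squared distance between two such representations concentrates around a squared maximum mean discrepancy (MMD). Its proof relies on a concentration inequality for random vectors, itself derived from McDiarmid's inequality. We show that neither is needed. We treat one feature at a time with Hoeffding's lemma for real variables, and pass to $m$ features by convexity of the exponential. The proof is self-contained, covers complex features and arbitrary dependence between the two samples, and gives a smaller bound for all values of the parameters.

***Index Terms—*** Random features, Graph kernels, Maximum mean discrepancy, Concentration

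## 1. INTRODUCTION

A graph can be described by the distribution of its small subgraphs, called graphlets. A kernel on graphlets then defines a distance between two graphs, namely the MMD between their graphlet distributions. In practice, the distributions are replaced by $s$ samples and the kernel by $m$ random features.

### 1.1. The concentration problem

The main theorem of [1] bounds the joint effect of these two approximations by $\mathcal O(1/\sqrt m+1/\sqrt s)$, with explicit constants. The error due to the features is easy to handle, since it is an average of independent real variables. The difficulty lies in the sampling error. All $m$ coordinates of a representation are computed from the same graphlets, so they are dependent, and a union bound over them would introduce a term in $\log m$.

### 1.2. Related work

The earlier arguments known to us follow two routes. The first, taken in [1], controls the Euclidean norm of the sampling error by the vector Hoeffding inequality of Rahimi and Recht [2, Lemma 4]. That inequality is proved by bounding the expected norm and then applying McDiarmid's inequality [3], a martingale result. The same argument remains standard for mean embeddings; see [4, Prop. A.1] and, recently, [5, App. A.4] and [6, Thm. 2.15].

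The second route is that of Sutherland and Schneider [7, Sec. 3.3]. They apply McDiarmid's inequality to the features, with the samples fixed. They note that the result can be combined with the sampling bounds of Gretton et al. [8], whose bound for the plug-in estimator uses McDiarmid's inequality and symmetrization.

From [1] we keep the split into feature error and sampling error, and the use of Hoeffding's bound for the former. Averaging dependent variables inside an exponential by convexity is an idea of Hoeffding [9, Sec. 5], who applied it to U-statistics; see also Janson [10]. What we add is the observation that this device, applied across features, replaces the vector inequality. We also add an elementary inequality in the plane (Lemma 1), which handles complex features with the same exponent as real ones.

**Contribution:** we give a proof of the main theorem of [1] that:

- uses only the scalar Hoeffding lemma, convexity of the exponential and Markov's inequality;
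- needs no additional hypothesis;
- improves the bound for every $m$, $s$ and confidence level.

## 2. BACKGROUND

### 2.1. Graphlet sampling and random features

For a graph $\mathcal G$, a sampler $S_k(\mathcal G)$ is a probability distribution on the finite set of graphs with $k$ nodes. On this set, consider a kernel and its random feature map,

$$\kappa(F,F')=\mathbb E_{\mathbf w\sim p}\big[\overline{\xi_{\mathbf w}(F)}\,\xi_{\mathbf w}(F')\big],\qquad \varphi(F)=\frac1{\sqrt m}\big(\xi_{\mathbf w_j}(F)\big)_{j=1}^m. \tag{1}$$

Here $\xi_{\mathbf w}$ is real or complex valued, and the frequencies $\mathbf w_1,\dots,\mathbf w_m$ are iid with law $p$. As in [1], the frequencies are drawn independently of the whole collection of sampled graphlets.

Given samples $F_1,\dots,F_s$ from $S_k(\mathcal G)$ and $F'_1,\dots,F'_s$ from $S_k(\mathcal G')$, the two graphs are represented by

$$\mathbf z=\frac1s\sum_{i=1}^s\varphi(F_i),\qquad \mathbf z'=\frac1s\sum_{i=1}^s\varphi(F'_i).$$

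### 2.2. Maximum mean discrepancy

For a fixed frequency $\mathbf w$, the true and empirical differences of means are

$$d(\mathbf w)=\mathbb E_{F\sim S_k(\mathcal G)}\,\xi_{\mathbf w}(F)-\mathbb E_{F'\sim S_k(\mathcal G')}\,\xi_{\mathbf w}(F'),\qquad \hat d(\mathbf w)=\frac1s\sum_{i=1}^s\big(\xi_{\mathbf w}(F_i)-\xi_{\mathbf w}(F'_i)\big).$$

With $\nu=S_k(\mathcal G)-S_k(\mathcal G')$, the squared MMD is $\sum_{F,F'}\nu(F)\nu(F')\kappa(F,F')$. Substituting (1) gives

$$\mathrm{MMD}(\mathcal G,\mathcal G')^2=\mathbb E_{\mathbf w\sim p}|d(\mathbf w)|^2,\qquad \|\mathbf z-\mathbf z'\|^2=\frac1m\sum_{j=1}^m|\hat d(\mathbf w_j)|^2. \tag{2}$$

### 2.3. Hoeffding's lemma

The following is the only concentration result we use. Its textbook proof [11, Lemma 2.2] is included for completeness.

**Theorem 1** (Hoeffding's lemma [9]). *Let $\bar X$ be the average of $n$ iid real variables with values in an interval of length $\ell$. For every real $t$,*

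$$\mathbb E\,e^{t(\bar X-\mathbb E\bar X)}\le e^{t^2\ell^2/(8n)}. \tag{3}$$

*Proof.* Let $X$ be one of the variables and $\psi(t)=\log\mathbb E\,e^{t(X-\mathbb EX)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(t)$ is the variance of $X$ under its law reweighted by $e^{tX}$. This is at most $\ell^2/4$, because $X$ stays within $\ell/2$ of the midpoint of the interval. Hence $\psi(t)\le t^2\ell^2/8$. By independence, the left side of (3) equals $e^{n\psi(t/n)}$. □

## 3. METHOD

### 3.1. Concentration around the MMD

**Theorem 2.** *Let $F_1,\dots,F_s$ be iid with law $S_k(\mathcal G)$, and let $F'_1,\dots,F'_s$ be iid with law $S_k(\mathcal G')$. The two samples may depend on each other in any way. Take $\kappa$ and $\varphi$ as in Section 2.1, with $|\xi_{\mathbf w}(F)|\le1$ for all $\mathbf w$ and $F$, and put*

$$\Delta=\|\mathbf z-\mathbf z'\|^2-\mathrm{MMD}(\mathcal G,\mathcal G')^2 .$$

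*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\Delta|\ \le\ \sqrt{\Big(\frac8m+\frac{128}s\Big)\log\frac8\delta}\ \le\ \frac{4\sqrt{\log(6/\delta)}}{\sqrt m}+\frac{8\big(1+\sqrt{2\log(3/\delta)}\big)}{\sqrt s}. \tag{4}$$

The rightmost expression is exactly the bound of [1]. For $\delta\ge1$ there is nothing to prove.

### 3.2. Linearizing the square

For real numbers $\zeta,d\in[-2,2]$ we have $|\zeta^2-d^2|\le4|\zeta-d|$, and this is all that real features require. For complex features we use the following version, where $U=\{u\in\mathbb C:u^4=1\}$.

**Lemma 1.** *If $\zeta\in\mathbb C$ and $d\in\mathbb R$ satisfy $|\zeta|,|d|\le2$, then*

$$\big||\zeta|^2-d^2\big|\le4\max_{u\in U}\operatorname{Re}\big(u(\zeta-d)\big).$$

*Proof.* Put $x=\operatorname{Re}\zeta$, $y=\operatorname{Im}\zeta$ and $h=|x-d|$, so that the maximum equals $r=\max(h,|y|)$. The left side is at most $4$, so we may assume $r\le2$. Since $|x+d|+h=2\max(|x|,|d|)\le4$, and $t(4-t)$ increases on $[0,2]$,

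$$\big||\zeta|^2-d^2\big|\le h\,|x+d|+y^2\le h(4-h)+y^2\le r(4-r)+r^2=4r.\qquad\square$$

### 3.3. Proof of the concentration inequality

*Proof of Theorem 2.* Let $\lambda>0$. We bound $\mathbb E\,e^{\lambda|\Delta|}$, starting from the sampling error of a single feature,

$$R(\mathbf w)=\big||\hat d(\mathbf w)|^2-|d(\mathbf w)|^2\big|.$$

**Step 1: one feature.** Fix $\mathbf w$. Multiplying $\xi_{\mathbf w}$ by a constant of modulus one does not change $R(\mathbf w)$, so we may assume that the deterministic number $d(\mathbf w)$ is real.

Write $\hat d(\mathbf w)-d(\mathbf w)=\varepsilon-\varepsilon'$, where $\varepsilon$ and $\varepsilon'$ are the centered averages of $\xi_{\mathbf w}$ over the two samples. For $u\in U$, each of $\operatorname{Re}(u\varepsilon)$ and $\operatorname{Re}(u\varepsilon')$ is the centered average of $s$ iid variables with values in $[-1,1]$. Therefore

$$\mathbb E\,e^{\lambda R(\mathbf w)}\le\sum_{u\in U}\mathbb E\,e^{4\lambda\operatorname{Re}(u\varepsilon-u\varepsilon')}\le\sum_{u\in U}\frac{\mathbb E\,e^{8\lambda\operatorname{Re}(u\varepsilon)}+\mathbb E\,e^{-8\lambda\operatorname{Re}(u\varepsilon')}}2\le4\,e^{32\lambda^2/s}. \tag{5}$$

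The first inequality is Lemma 1 with $\zeta=\hat d(\mathbf w)$, the largest exponential being bounded by the sum. The second is convexity, $e^{a+b}\le(e^{2a}+e^{2b})/2$. The third is (3) with $t=\pm8\lambda$ and $\ell=2$.

**Step 2: $m$ features.** Let $A=\frac1m\sum_j|d(\mathbf w_j)|^2-\mathrm{MMD}(\mathcal G,\mathcal G')^2$. By (2), $A$ is the centered average of $m$ iid variables with values in $[0,4]$, and $|\Delta|\le|A|+\frac1m\sum_jR(\mathbf w_j)$. Convexity gives

$$e^{\lambda|\Delta|}\le\big(e^{\lambda A}+e^{-\lambda A}\big)\cdot\frac1m\sum_{j=1}^me^{\lambda R(\mathbf w_j)}.$$

The first factor depends only on the frequencies. Integrate over the graphlets using (5), then over the frequencies using (3) with $\ell=4$:

$$\mathbb E\,e^{\lambda|\Delta|}\le8\,e^{c\lambda^2},\qquad c=\frac2m+\frac{32}s. \tag{6}$$

Take $t=\sqrt{4c\log(8/\delta)}$ and $\lambda=t/(2c)$. Markov's inequality yields $\mathbb P(|\Delta|>t)\le8e^{-t^2/(4c)}=\delta$, which is the first inequality in (4).

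The second inequality in (4) is arithmetic. We have $t\le\sqrt{8L/m}+8\sqrt{2L/s}$ with $L=\log(8/\delta)$. For the first term, $L\le2\log(6/\delta)$. For the second, set $a=\sqrt{2\log(3/\delta)}\ge1$. Since $8/3<e$, we get $2L\le a^2+2\le(1+a)^2$. □

## 4. COMPARISON

### 4.1. Comparing the proofs

| | Proof in [1], including [2, Lemma 4] | This proof |
|---|---|---|
| Hoeffding's lemma and Markov's inequality | used | used |
| Martingale inequality (McDiarmid) | used | not used |
| Expected norm of a random vector | estimated | not needed |
| Deterministic step | triangle inequality in $\mathbb C^m$, difference of squares | convexity, difference of squares (Lemma 1) |
| Tail estimates | three, joined by a union bound | one |

**Table 1.** Ingredients of the two proofs.

McDiarmid's inequality is proved by applying Hoeffding's lemma conditionally along a Doob martingale. Both routes of Section 1.2 thus start from Theorem 1 and build a martingale inequality and an expected-norm estimate on it. Section 3 goes from Theorem 1 to the result directly.

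This is possible because the hypothesis $|\xi_{\mathbf w}|\le1$ bounds every coordinate of $\varphi$, whereas the vector argument retains only $\|\varphi\|\le1$. With the coordinate bound, the sampling error is at most an average of scalar errors, and convexity makes their dependence irrelevant.

One could also apply McDiarmid's inequality once, to all $m+2s$ variables. That would still need the martingale inequality and a computation of the bias $\mathbb E\Delta$. It would also require independence between the two samples, which neither the proof in [1] nor ours uses.

### 4.2. Comparing the bounds

For $m=5000$ and $s=2000$, the sizes used in the synthetic experiments of [1], and for $\delta=0.05$, the two bounds in (4) are about $0.58$ and $0.81$.

Both bounds have the same scope. If $|\xi_{\mathbf w}|\le B$, applying the theorem to $\xi_{\mathbf w}/B$ multiplies them by $B^2$. For the features $\sqrt2\cos(\mathbf w^T\mathbf x+b)$ this is a factor of $2$. The optical features $|\mathbf w^T\mathbf x+b|^2$ with Gaussian $\mathbf w$ are unbounded, so they satisfy the hypothesis neither here nor in [1].

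## 5. CONCLUSION

The concentration of averaged random graphlet features around the MMD follows from the single moment bound (6). That bound needs only Hoeffding's lemma for real variables, an elementary inequality for squares, and convexity. It gives the theorem of [1] in full, with a smaller error bound.

Independence within each sample is used only through (3). The proof therefore extends, with adjusted constants, to any graphlet sampler whose scalar averages satisfy a sub-Gaussian bound of that form.
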